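# A Short Proof of the Regret Bound for Learning with Hindsight Instruction Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning from hindsight instruction, an agent sees neither rewards nor demonstrations. A teacher only tells it which instruction its response would have suited. Misra, Pacchiano and Schapire (2024) showed that, for a low-rank teacher, their algorithm LORIL has regret of order $\sqrt T$ up to logarithms, however many responses there are. We give a one-page proof of this theorem for the same algorithm and under the same assumptions. The proof applies Markov's inequality to one sum and telescopes one determinant. It invokes no maximum-likelihood guarantee, martingale concentration inequality or bandit lemma. It also gives explicit constants, lowers the failure probability from $3\delta$ to $\delta$, and improves the factor $B\sqrt T$ in the bound to $B\sqrt{1+\log T}$, where $B$ bounds the feature norms.

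## 1 Introduction

Describing what an agent did is often much easier than showing it what to do. A person who cannot operate a robot can still say that it went to the kitchen. Misra et al. (2024) formalized learning from such descriptions as *Learning from Hindsight Instruction* (LHI). Their main result, Theorem 2 of their paper, bounds the regret of LORIL, an algorithm that fits a low-rank teacher by maximum likelihood and explores with an elliptic bonus. That theorem is our subject. We do not revisit their separate lower bound for unstructured teachers.

The original proof, which is the only one we know of, rests on three imported results:

- a maximum-likelihood bound, itself proved by decoupling, which controls the error averaged over responses;
- an anytime Freedman inequality, used to pass to the responses actually played;
- an elliptical potential lemma, which sums the bonuses. Because LORIL changes its regularizer every round, this step also needs a second sequence of covariance matrices and a comparison of inverses.

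We keep the principle of optimism and replace this machinery using two observations.

First, there is no need to average over responses. If we condition on the response as well as the past, the teacher's label is the only randomness left. A first-moment calculation then bounds the error on the played responses directly. A union bound over rounds gives the radius that LORIL already uses, so even a maximal inequality is unnecessary.

Second, the regularizer $1/t$ disappears when the covariance matrix is multiplied by $t$. The determinant of the rescaled matrix never decreases, and each round of regret forces it to grow. Since it is at most polynomial in $T$, this bounds the regret.

Sections 2 and 3 recall the setting and the algorithm. Section 4 contains the entire proof. Its elementary ingredients are classical, and we credit them in Section 5.

## 2 Preliminary and Overview

**Notation.** Logarithms are natural unless a base is shown. For a positive definite matrix $A$, let $\|v\|_A=\sqrt{v^\top Av}$. We use two facts of linear algebra:
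$$
|v^\top w|\le \|v\|_A\|w\|_{A^{-1}},\qquad \det(A+ww^\top)=\det(A)\big(1+\|w\|_{A^{-1}}^2\big). \tag{1}
$$
With $z=A^{-1/2}w$, the first is Cauchy–Schwarz for $A^{1/2}v$ and $z$. The second holds because $I+zz^\top$ has eigenvalues $1+\|z\|^2,1,\dots,1$.

The total variation distance between distributions $p,q$ on a finite set is
$$
\tau(p,q)=\sum_x\big(p(x)-q(x)\big)_+=\sum_x\big(q(x)-p(x)\big)_+ .
$$
In particular, $|p(x)-q(x)|\le\tau(p,q)$ for every $x$.

**Interactive Learning from Hindsight Instruction.** Let $\mathcal S$, $\mathcal X$ and $\mathcal Y$ be finite sets of contexts, instructions and responses. Round $t=1,2,\dots$ proceeds as follows.

1. The world chooses $s_t\in\mathcal S$ and $x_t\in\mathcal X$. It may do so adversarially, knowing the whole past.
2. The agent chooses $y_t\in\mathcal Y$.
3. The teacher reveals a label $x'_t\in\mathcal X$. Given everything so far, its law is $\mathbb P(\cdot\mid y_t,s_t)$.

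**Computing Regret.** The reward $\mathbb P(x_t\mid y_t,s_t)$ is never shown to the agent. The regret is
$$
\mathrm{Reg}(T)=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\max_{y\in\mathcal Y}\mathbb P(x_t\mid y,s_t)-\mathbb P(x_t\mid y_t,s_t)\in[0,1].
$$

## 3 Learning in the Low-Rank Setting

**Low-Rank Teacher Model.** The teacher factors as $\mathbb P(x\mid y,s)=f^\star(x)^\top g^\star(y,s)$, with both factors in $\mathbb R^d$. The agent is given $g^\star$ and a finite class $\mathcal F$ of candidates $f:\mathcal X\to\mathbb R^d$ for $f^\star$. We abbreviate $g_t=g^\star(y_t,s_t)$.

**LORIL Algorithm.** The parameters are a confidence level $\delta$, a norm bound $B$ and a universal constant $C'$. Round $t$ of the algorithm of Misra et al. (2024) consists of three steps, with ties broken arbitrarily.

1. Compute the maximum likelihood estimate
$$
\hat f_t\in\arg\max_{f\in\mathcal F}\ \prod_{\ell<t}f(x'_\ell)^\top g_\ell .
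$$
2. With regularizer $\lambda_t=1/t$, set
$$
\widehat\Sigma_t=\frac1tI+\sum_{\ell<t}g_\ell g_\ell^\top,\qquad \beta_t=C'\left(\sqrt{\log(t|\mathcal F|/\delta)}+\frac{B}{\sqrt t}\right).
$$
3. Play
$$
y_t\in\arg\max_{y\in\mathcal Y}\ \Big(\hat f_t(x_t)^\top g^\star(y,s_t)+\beta_t\|g^\star(y,s_t)\|_{\widehat\Sigma_t^{-1}}\Big).
$$

We allow every $C'\ge2$, which includes the original choice (see Appendix A). We take $\delta\in(0,1/3]$, since the original guarantee is vacuous otherwise.

## 4 Theoretical Analysis

We work under the two assumptions of Misra et al. (2024).

**Assumption 1 (Realizability).** The class $\mathcal F$ contains $f^\star$. For all $f\in\mathcal F$, $y\in\mathcal Y$ and $s\in\mathcal S$, the function $f(\cdot)^\top g^\star(y,s)$ is a probability distribution on $\mathcal X$.

**Assumption 2 (Boundedness).** For all $f\in\mathcal F$ and all $x,y,s$, we have $\|f(x)\|\le B$ and $\|g^\star(y,s)\|\le B$.

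Let $H_T=\sum_{t=1}^T1/t$, so that $H_T\le\min\{T,\,1+\log T\}$.

**Theorem 1 (Regret bound of LORIL).** *Under Assumptions 1 and 2, with probability at least $1-\delta$, simultaneously for all $T\in\mathbb N$,*
$$
\mathrm{Reg}(T)\le 5C'\sqrt{d\log(1+TB)\,\Big(T\log(T|\mathcal F|/\delta)+B^2H_T\Big)} .
$$
*In particular, since $H_T\le T$, the bound of Misra et al. (2024, Theorem 2) holds:*
$$
\mathrm{Reg}(T)=\mathcal O\Big(B\sqrt{Td\log(1+TB)}+\sqrt{Td\log(T|\mathcal F|/\delta)\log(1+TB)}\Big).
$$

Probability enters only through the following lemma.

**Lemma 1.** *With probability at least $1-\delta$, we have $\|\hat f_t(x)-f^\star(x)\|_{\widehat\Sigma_t}\le\beta_t$ for all $t\in\mathbb N$ and $x\in\mathcal X$.*

*Proof.* For distributions $p,q$ with $\tau=\tau(p,q)$, Cauchy–Schwarz gives
$$
\Big(\sum_x\sqrt{p(x)q(x)}\Big)^2\le\sum_x\min\{p(x),q(x)\}\sum_x\max\{p(x),q(x)\}=(1-\tau)(1+\tau)\le e^{-\tau^2}. \tag{2}
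$$
Write $p_\ell^f=f(\cdot)^\top g_\ell$ and $p_\ell=p_\ell^{f^\star}$, and define
$$
Z_t=\sum_{f\in\mathcal F}\ \prod_{\ell<t}\left(e^{\tau(p_\ell,\,p_\ell^f)^2/2}\sqrt{\frac{p_\ell^f(x'_\ell)}{p_\ell(x'_\ell)}}\right).
$$
The denominators are positive almost surely. Condition on everything that precedes the draw of $x'_\ell$, including $y_\ell$. This fixes $p_\ell$, $p_\ell^f$ and all earlier factors, and $x'_\ell$ has law $p_\ell$. By (2), the $\ell$-th factor has conditional mean
$$
e^{\tau(p_\ell,\,p_\ell^f)^2/2}\sum_x\sqrt{p_\ell(x)p_\ell^f(x)}\le1 .
$$
Hence $\mathbb E Z_t\le|\mathcal F|$, and by Markov's inequality $Z_t>t^2|\mathcal F|/\delta$ has probability at most $\delta/t^2$. Since $Z_1=|\mathcal F|$ and $\sum_{t\ge2}t^{-2}<1$, with probability at least $1-\delta$ we have $Z_t\le t^2|\mathcal F|/\delta$ for all $t$. On this event, for all $t$ and $x$,
$$
\sum_{\ell<t}\Big(\big(\hat f_t(x)-f^\star(x)\big)^\top g_\ell\Big)^2
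\overset{(i)}{\le}\sum_{\ell<t}\tau\big(p_\ell,p_\ell^{\hat f_t}\big)^2
\overset{(ii)}{\le}2\log Z_t\le4\log(t|\mathcal F|/\delta).
$$
Here $(i)$ is $|p(x)-q(x)|\le\tau(p,q)$. For $(ii)$, keep only the term $f=\hat f_t$ of $Z_t$. Its likelihood ratios have product at least $1$, because $\hat f_t$ is at least as likely as $f^\star$. Adding $\frac1t\|\hat f_t(x)-f^\star(x)\|^2\le4B^2/t$ yields
$$
\|\hat f_t(x)-f^\star(x)\|^2_{\widehat\Sigma_t}\le4\log(t|\mathcal F|/\delta)+4B^2/t\le\beta_t^2 .\qquad\blacksquare
$$

*Proof of Theorem 1.* Assume the event of Lemma 1. By (1), the estimated reward of each response differs from its true reward by at most its bonus. The choice of $y_t$ therefore gives
$$
\max_y\mathbb P(x_t\mid y,s_t)\le\hat f_t(x_t)^\top g_t+\beta_t\|g_t\|_{\widehat\Sigma_t^{-1}}\le\mathbb P(x_t\mid y_t,s_t)+2\beta_t\|g_t\|_{\widehat\Sigma_t^{-1}} .
$$
So $u_t=\Delta_t/(2\beta_t)$ satisfies $0\le u_t\le\|g_t\|_{\widehat\Sigma_t^{-1}}$. Also $u_t\le1$, because $\Delta_t\le1\le\beta_t$.

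Let $\Phi_t=\det\big(I+t\sum_{\ell\le t}g_\ell g_\ell^\top\big)$, so that $\Phi_0=1$. Then
$$
\Phi_t\overset{(a)}{=}\det\big(t\widehat\Sigma_t\big)\Big(1+\|g_t\|^2_{\widehat\Sigma_t^{-1}}\Big)\overset{(b)}{\ge}\Phi_{t-1}\,(1+u_t^2)\overset{(c)}{\ge}\Phi_{t-1}\,2^{u_t^2}.
$$
Step $(a)$ is (1) with $A=t\widehat\Sigma_t$ and $w=\sqrt t\,g_t$. Step $(b)$ holds because each eigenvalue $\mu\ge0$ of $\sum_{\ell<t}g_\ell g_\ell^\top$ contributes $1+t\mu$ to $\det(t\widehat\Sigma_t)$ and $1+(t-1)\mu$ to $\Phi_{t-1}$. Step $(c)$ is the convexity bound $2^z\le1+z$ on $[0,1]$.

Every eigenvalue of the matrix defining $\Phi_T$ is at most $1+T^2B^2\le(1+TB)^2$. Thus
$$
\sum_{t=1}^Tu_t^2\le\log_2\Phi_T\le2d\log_2(1+TB)\le3d\log(1+TB).
$$
Finally, $\beta_t^2\le2C'^2\big(\log(T|\mathcal F|/\delta)+B^2/t\big)$ for $t\le T$, so Cauchy–Schwarz gives
$$
\mathrm{Reg}(T)^2=\Big(\sum_{t=1}^T2\beta_tu_t\Big)^2\le4\sum_{t=1}^T\beta_t^2\sum_{t=1}^Tu_t^2\le24\,C'^2\Big(T\log(T|\mathcal F|/\delta)+B^2H_T\Big)\,d\log(1+TB).
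$$
The event of Lemma 1 does not depend on $T$, so this holds for all $T$ at once. $\blacksquare$

## 5 Related Work

**Learning using Hindsight Feedback.** The closest work is Misra et al. (2024). The protocol, the algorithm and the theorem are theirs. So are the form of the confidence ellipsoid in Lemma 1 and its use for optimism. Our contribution is the shorter derivation and the sharper bound that comes with it. Nguyen et al. (2021) earlier analyzed learning from descriptions asymptotically. Xu et al. (2025) study general language feedback with a different algorithm, through a variant of the eluder dimension.

**Maximum Likelihood Estimation.** Applying Markov's inequality to the square root of a likelihood ratio is a classical idea (Wong and Shen, 1995; Zhang, 2006). Inequality (2), with its min–max proof, is Le Cam's (see Tsybakov, 2009, Lemma 2.3). The original analysis imports Theorem 21 of Agarwal et al. (2020), which extends the classical idea to adaptive data through a tangent sequence. Closer to Lemma 1 are the log-loss bounds of Foster et al. (2021, Appendix A), which use conditional exponential moments and a supermartingale inequality. For LORIL, the first moment at each fixed time suffices.

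**Elliptic Bonuses.** Optimism, capping each round's regret at $1$, and charging regret to the growth of a determinant all come from linear bandits (Dani et al., 2008; Abbasi-Yadkori et al., 2011). Our recursion for $\Phi_t$ is a rescaled form of their elliptical potential argument. Changing regularizers were treated by Shariff and Sheffet (2018), and other variants of the argument appear in Carpentier et al. (2020) and Zhu et al. (2026). The last paper also separates the scale of the parameter from the $\sqrt T$ term, for Thompson sampling and by different means.

## 6 Conclusion

The regret bound of LORIL follows from the first moment of $Z_t$ and the growth of $\Phi_t$. The argument shows that the norm bound $B$ affects the $\sqrt T$ term only through a logarithm. It also uses just one property of $\hat f_t\in\mathcal F$, namely that its likelihood is at least that of $f^\star$. Theorem 1 therefore holds for any fitting procedure with this property. Like the original analysis, the argument needs $g^\star$ to be known.

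## Appendix A: Relation to the Original Analysis

Nothing in this appendix is used in the proof of Theorem 1.

**The Constant $C'$.** Misra et al. (2024) take $C'$ to be a universal constant for which the conclusion of Lemma 1 holds with probability $1-2\delta$. Every such constant is at least $2$, so Theorem 1 covers all admissible choices.

To see this, take one instruction $x$, let $g^\star\equiv(1,0)$, and let $\mathcal F=\{f_+,f_-\}$ with $f_\pm(x)=(1,\pm b)$. Then $B=\sqrt{1+b^2}$. In round $1$ there are no data and $\widehat\Sigma_1=I$. For one of the two choices of $f^\star$, the estimation error is thus $2b$ with probability at least $1/2$. For $\delta<1/4$ this forces
$$
2b\le C'\Big(\sqrt{\log(2/\delta)}+\sqrt{1+b^2}\Big),
$$
and letting $b\to\infty$ gives $C'\ge2$.

**Two Steps That Are No Longer Needed.** Two steps in the arXiv version of the original proof are invalid as written. Theorem 1 shows that its conclusion is unaffected.

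1. Freedman's inequality is applied to squared errors $X_\ell^f\ge0$, which are not martingale differences. The resulting claim is $\sum_{\ell<t}X^f_\ell\le\eta\sum_{\ell<t}\mathbb E_\ell[(X_\ell^f)^2]+C\log(t|\mathcal F|/\delta)/\eta$ for all $f$ and $t$. With one context and one response, $X_\ell^f$ is a constant $c$, and the claim fails for large $t$ whenever $0<c<1/\eta$. Lemma 1 needs no such transfer step.

2. The bound $\sum_{t\le T}\|v_t\|_{\Sigma_t^{-1}}\le\sqrt{2Td\log(1+TL^2/\lambda)}$ for $\|v_t\|\le L$ is used with no lower bound on the regularizer $\lambda$. For $d=T=\lambda=1$ and $v_1=L=2$, it reads $2\le\sqrt{2\log5}$, which is false. Our recursion uses $u_t\le1$ and so is valid for every $B$.
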